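# Counting the summands of a sum of evenly convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set is evenly convex when it is the solution set of a possibly infinite system of strict and weak linear inequalities. This property can be lost under Minkowski addition, and we determine how many summands the loss can involve. A finite sum of evenly convex sets in $\mathbb R^n$, $n\ge 2$, is evenly convex whenever all its subsums of at most $\max\{n,2n-3\}$ terms are. For bounded sets, $n$ terms are enough. Both numbers are sharp, and we find the exact number for each dimension of the lineality space of the closure of the sum. We also show that every finite sum of evenly convex sets in the plane is a sum of two of them. In $\mathbb R^3$ there is no such bound: the least number of evenly convex summands of a bounded set can be the chromatic number of any finite graph.

**AMS classification (2020):** 52A20; 52A35; 15A39; 90C34.

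**Keywords:** evenly convex hull; strict inequalities; Minkowski sum; Helly-type theorems.

---

# 1. Introduction

The objects of this paper are the sums

$$C=C_1+\dots+C_m, \tag{1.1}$$

where each $C_i\subset\mathbb R^n$ is a nonempty evenly convex set, i.e., an intersection of open halfspaces. Equivalently, $C_i$ is the solution set of a consistent linear system with arbitrarily many strict and weak inequalities. Thus $C$ is evenly convex exactly when the totals $x_1+\dots+x_m$ of solutions of $m$ such systems can again be described by a linear system, without auxiliary variables.

Evenly convex sets go back to Fenchel [5]. Goberna and Rodríguez [7] developed a calculus for the evenly convex hull, $\operatorname{eco}$, in order to study systems with strict inequalities. Their Corollary 2.1 gives

$$\operatorname{eco}X_1+\dots+\operatorname{eco}X_m\subset\operatorname{eco}(X_1+\dots+X_m), \tag{1.2}$$

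and their Example 2.2, which comes from [6], shows that the inclusion can be strict. We ask how many summands are involved when this happens. Our main aim is to find the least number of terms among which the loss of even convexity can always be detected. Our second aim is to decide whether every sum (1.1) can be rewritten with a bounded number of evenly convex terms.

Table 1 lists the earlier results on sums that are closest to these questions.

| Ref. | Year | Summands | Conclusion on the sum |
|---|---|---|---|
| [11] | 1956 | solution sets of finite systems | of the same kind, by elimination |
| [13] | 1970 | closed, recession cones in one pointed cone | closed |
| [6] | 2003 | two evenly convex planar sets | need not be evenly convex |
| [7] | 2006 | arbitrary | inclusion (1.2) |

*Table 1*

Sections and projections of evenly convex sets were studied in [10], and the monograph [4] surveys the subject. In the recent paper [3], the failure of equality in (1.2) is circumvented by replacing $A+B$ with $\operatorname{eco}(A+B)$. We are not aware of earlier work on either of our two questions.

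The answer to the first question depends on the dimension $\ell$ of the lineality space of $\operatorname{cl}C$. For $n\ge2$ and $C\ne\mathbb R^n$ it is

$$\nu(n,\ell)=\begin{cases} n, & \ell=0,\\ n+\ell-1, & 1\le \ell\le n-2,\\ n-1, & \ell=n-1.\end{cases} \tag{1.3}$$

The largest of these values is $\max\{n,2n-3\}$. For $n\ge3$, the value $2n-3$ is needed even when all the summands are closed.

This is a Helly-type statement. Its classical relatives are the theorems of Helly and Steinitz (see [2]) and the results on the dimension of intersections and on cones in [8], [9] and [1]. Those results concern intersections, and they enter our argument through barrier cones and normal cones. The proof of Lemma 2.3 adapts Radon's partition argument, in the spirit of Reay's decomposition of positive bases [12]. For the second question we use familiar ideas on Minkowski summands, namely the splitting of planar boundaries and the indecomposability of pyramids (see [14]).

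Section 2 contains three lemmas on faces and cones. Section 3 proves that (1.3) is the exact answer to the first question. Section 4 shows that two summands always suffice in the plane, and that no number suffices in $\mathbb R^n$ for $n\ge3$.

We use the following notation. The inner product is $u'x$, and $\operatorname{cl}$, $\operatorname{ri}$, $\operatorname{conv}$ and $\operatorname{cone}$ have their usual meaning. For a nonempty convex set $X$, we write $h_X$ for its support function and $0^+X$ for its recession cone. Its barrier cone is $\{u\mid h_X(u)<+\infty\}$. We put

$$X(u)=\{x\in X\mid u'x=h_X(u)\},\qquad N(X,x)=\{u\mid u'x=h_X(u)\}\quad(x\in\operatorname{cl}X).$$

Let $M=\{1,\dots,m\}$ and $I\subset M$. For sets $X_i$ or points $x_i$, the symbols $X_I$ and $x_I$ denote the sums over $I$, the empty sum being zero. For cones $Q_i$, the symbol $Q(I)$ denotes the intersection over $I$, the empty intersection being the whole space. Recall that $x\notin\operatorname{eco}X$ if and only if some $u$ satisfies $u'y<u'x$ for all $y\in X$.

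We shall rely on the following known facts.

**Proposition 1.1** ([5], [6], [7]). *(i) Products of evenly convex sets are evenly convex. So is every set obtained by deleting a union of exposed faces from a closed convex set.*

*(ii) If $D\ne\emptyset$ is evenly convex, then $D+0^+(\operatorname{cl}D)=D$. Moreover, $\operatorname{ri}F\subset D$ for each face $F$ of $\operatorname{cl}D$ that meets $D$.*

Part (ii) holds because every open halfspace containing $D$ contains $[x,y[$ whenever $x\in D$ and $y\in\operatorname{cl}D$.

**Proposition 1.2** ([13, Corollary 14.2.1, Theorem 9.1 and Corollary 9.1.1]). *Let $X,X_1,\dots,X_m$ be nonempty convex sets and let $A$ be a linear map.*

*(i) $0^+(\operatorname{cl}X)$ is the polar of the barrier cone of $X$.*

*(ii) If $0^+(\operatorname{cl}X)\cap\ker A$ lies in the lineality space of $\operatorname{cl}X$, then $A(\operatorname{cl}X)=\operatorname{cl}AX$.*

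*(iii) If $z_i\in0^+(\operatorname{cl}X_i)$ and $\sum z_i=0$ force every $z_i$ to be zero, then $\operatorname{cl}\sum X_i=\sum\operatorname{cl}X_i$.*

## 2. Faces and cones

The first lemma shows that a single normal vector decides membership in the evenly convex hull. It is a form of [7, Proposition 2.1].

**Lemma 2.1.** *Let $X$ be convex, $x\in\operatorname{cl}X$ and $u\in\operatorname{ri}N(X,x)$. Then $x\in\operatorname{eco}X$ if and only if $X(u)\neq\emptyset$.*

**Proof.** If $X(u)=\emptyset$, then $u'y<u'x$ on $X$, so $x\notin\operatorname{eco}X$. Conversely, let $y\in X(u)$ and $w\in N(X,x)$. Write $u=\alpha w+\tilde w$, with $\alpha>0$ and $\tilde w\in N(X,x)$. From $u'(y-x)=0$ we get $w'(y-x)=0$. Hence no $w$ satisfies $w'z<w'x$ for all $z\in X$. $\square$

The second lemma is the standard decomposition of the faces of a sum.

**Lemma 2.2.** *Let $K_1,\dots,K_m$ be convex and let $F$ be a nonempty face of $K_M$. There are faces $F_i$ of $K_i$, with $F=F_M$, such that the following hold for every $I\subset M$:*

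*(i) if $y_i\in K_i$, $i\in I$, and $y_I\in F_I$, then $y_i\in F_i$ for all $i\in I$;*

*(ii) $F_I$ is a face of $K_I$.*

**Proof.** The set $\Phi=\{(y_i)\in\prod K_i\mid y_M\in F\}$ is a face of $\prod K_i$. Exchanging some components between two of its points preserves their midpoint, so the new points also lie in $\Phi$. Hence $\Phi$ is a product $\prod F_i$, and each $F_i$ is a face of $K_i$. To obtain (i), add points of $F_j$, $j\notin I$. Statement (ii) follows from (i). $\square$

In the third lemma the cones need not be closed.

**Lemma 2.3.** *Let $Q_1,\dots,Q_m$ be convex cones containing the origin in a Euclidean space. Let $q\in\operatorname{ri}Q(M)$ and $T_i=Q_i+\operatorname{span}Q(M)$.*

*(i) For every $I\subset M$, $T(I)=Q(I)+\operatorname{span}Q(M)$. This cone is a subspace if and only if $q\in\operatorname{ri}Q(I)$. In particular, $T(M)=\operatorname{span}Q(M)$.*

*(ii) Every $I\subset M$ is contained in a set $J\subset M$ such that $T(J)$ is a subspace and*

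$$|J\setminus I|\le\dim T(I)-\dim T(J).$$

**Proof.** (i) If $z\in\operatorname{span}Q(M)$, then $z+tq\in Q(M)$ for all large $t$. So every convex cone $R\supset Q(M)$ satisfies

$$R+\operatorname{span}Q(M)=\{w\mid w+tq\in R\text{ for all large }t\}=\operatorname{cone}(R-q).$$

The middle expression commutes with finite intersections. The last one is a subspace exactly when $q\in\operatorname{ri}R$.

(ii) We use induction on $\dim T(I)$. If $T(I)$ is a subspace, take $J=I$. Otherwise $\operatorname{ri}T(I)$ is disjoint from the subspace $T(M)\subset T(I)$. Choose a minimal set $P\subset M\setminus I$ with $T(P)\cap\operatorname{ri}T(I)=\emptyset$. Then $P\neq\emptyset$, and there are vectors

$$w_j\in T(P\setminus\{j\})\cap\operatorname{ri}T(I),\qquad j\in P.$$

These vectors are linearly independent modulo $\operatorname{span}T(I\cup P)$. Indeed, a dependence could be written as

$$w:=z_1+\sum_{j\in P_1}\alpha_jw_j=z_2+\sum_{j\in P_2}\alpha_jw_j,$$

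with $z_1,z_2\in T(I\cup P)$, positive coefficients, and disjoint sets $P_1\ne\emptyset$ and $P_2$. The first expression gives $w\in\operatorname{ri}T(I)$. For each $j\in P$, one of the two expressions omits $w_j$, so $w\in T_j$. This contradicts the choice of $P$.

Therefore $|P|\le\dim T(I)-\dim T(I\cup P)$, and the induction hypothesis applies to $I\cup P$. $\square$

## 3. Even convexity of a sum

**Theorem 3.1.** *Let $C_1,\dots,C_m$ be nonempty evenly convex sets in $\mathbb R^n$, $n\ge2$, with sum $C\ne\mathbb R^n$. Let $\ell$ be the dimension of the lineality space of $\operatorname{cl}C$.*

*(i) If $C_I$ is evenly convex whenever $|I|\le\nu(n,\ell)$, then $C$ is evenly convex.*

*(ii) No smaller number works. For each pair $(n,\ell)$ with $\nu(n,\ell)\ge2$, there is such a family with $m=\nu(n,\ell)$ whose sum is not evenly convex, although all its proper subsums are. The summands can be taken bounded if $\ell=0$, and closed if $\ell\ge1$.*

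**Proof.** Part (ii) is proved in Examples 3.1–3.3, so we prove (i).

Let $L$ be the lineality space of $\operatorname{cl}C$. Put $V=L^\perp$ and $k=n-\ell$, and let $\pi$ be the orthogonal projection onto $V$. Let $B_i$ be the barrier cone of $C_i$. Then $B(I)$ is the barrier cone of $C_I$, and $V=\operatorname{span}B(M)$ by Proposition 1.2(i). Put $T_i=B_i+V$. Lemma 2.3 gives

$$T(I)=B(I)+V,\qquad T(M)=V.$$

*Step 1: $C+L=C$.* Let $a\in L\setminus\{0\}$. The affine subspace $H=\{w\in L\mid a'w=1\}$ has dimension $\ell-1$ and does not meet $T(M)$. By Helly's theorem, $T(I)\cap H=\emptyset$ for some $I$ with $|I|\le\ell\le\nu(n,\ell)$. The cone $T(I)$ is invariant under translations by $V$, and $a\perp V$. Hence $a'w\le0$ on $T(I)\supset B(I)$, i.e., $a\in0^+(\operatorname{cl}C_I)$. Proposition 1.1(ii) yields $C_I+a\subset C_I$, and so $C+a\subset C$.

If $\ell=n-1$, it follows that $C$ is the product of $L$ and an interval, and we are done. From now on $\ell\le n-2$, so that $2\ell+1\le\nu(n,\ell)$.

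*Step 2: a small set $I_0$ with $T(I_0)=V$.* If $\ell=0$, take $I_0=\emptyset$. Otherwise start from $I=\emptyset$. Whenever $T(I)$ is a subspace other than $V$, choose $j$ with $T(I)\not\subset T_j$ and apply Lemma 2.3(ii) to $I\cup\{j\}$. This produces a smaller subspace. If the dimension drops by $d\ge1$, at most $d+1\le2d$ indices are added.

Let $I_*$ and $I_0$ be the last two sets in this process. Then $T(I_0)=V$, and $W:=T(I_*)$ is a subspace of dimension $k+\delta$ for some $\delta\ge1$. Moreover,

$$|I_*|\le2(\ell-\delta),\qquad |I_0|\le2\ell+1-\delta. \tag{3.1}$$

In all cases $|I_0|\le2\ell$.

*Step 3: a summand that misses a face.* Suppose that $\bar x\in(\operatorname{eco}C)\setminus C$. Put $D_i=\pi C_i$ and $K_i=\operatorname{cl}D_i$. The set $\operatorname{cl}D_M=\pi(\operatorname{cl}C)$ contains no line, and its recession cone contains every $0^+K_i$. By Proposition 1.2(iii), $\operatorname{cl}D_I=K_I$ for all $I$. By Step 1,

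$$x:=\pi\bar x\in K_M\setminus D_M.$$

Let $F$ be the face of $K_M$ with $x\in\operatorname{ri}F$, and take the faces $F_i$ of Lemma 2.2. Put $G_i=D_i\cap F_i$ and $P=\{i\in M\mid G_i\ne\emptyset\}$. Lemma 2.2(i) gives

$$D_I\cap F_I=G_I\qquad\text{for all }I\subset M. \tag{3.2}$$

We claim that

$$I_0\subset P\quad\Longrightarrow\quad\operatorname{ri}F_P\subset G_P. \tag{3.3}$$

Suppose that $I_0\subset P$ and the inclusion fails. Then $\operatorname{cl}G_P$ is a proper subset of the closed convex set $F_P$, so $h_{G_P}(w)<h_{F_P}(w)$ for some $w$. All the numbers $h_{G_i}(w)$, $i\in P$, are then finite, and $h_{G_a}(w)<h_{F_a}(w)$ for some $a\in P$. For $I=I_0\cup\{a\}$ we obtain

$$h_{G_I}(w)<h_{F_I}(w). \tag{3.4}$$

On the other hand, $C_I$ is evenly convex because $|I|\le2\ell+1$. Since $B(I)\subset V$, Propositions 1.2(i) and 1.1(ii) give $C_I+L=C_I$. So $D_I=C_I\cap V$ is evenly convex. It meets the face $F_I$ of its closure, and therefore $\operatorname{ri}F_I\subset G_I$. This contradicts (3.4) and proves (3.3).

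We have $\operatorname{ri}F=\operatorname{ri}F_P+\operatorname{ri}F_{M\setminus P}$. Hence we can fix a decomposition $x=x_M$, with $x_i\in F_i$, such that

$$I_0\subset P\quad\Longrightarrow\quad x_i\in G_i\text{ for all }i\in P. \tag{3.5}$$

As $x\notin D_M$, it follows that $P\neq M$.

*Step 4: a starting set.* We choose $I_1\subset M$ such that

$$I_1\not\subset P,\qquad|I_1|\le\max\{1,2\ell\}. \tag{3.6}$$

*Case A.* Some set satisfying (3.6) has $T(I_1)=V$. We choose such a set.

*Case B.* No such set exists. Fix $a\in M\setminus P$. Neither $I_0$ nor $I_0\cup\{a\}$ satisfies (3.6). Therefore $I_0\subset P$ and $|I_0|\ge\max\{1,2\ell\}$. This forces $\ell\ge1$, and then $\delta=1$ by (3.1).

Write $W=V+\mathbb Re$, with $e\in L\setminus\{0\}$, and put $Z=\{i\mid W\not\subset T_i\}$. If $i\in Z$, then $T_i$ omits one of the vectors $\pm e$. Since $T(M)=V$, some $T_j$ omits the other. Thus $T(I_*\cup\{i,j\})=V$, and this index set has at most $2\ell$ elements. As Case A does not occur, $i\in P$. We have shown that $Z\subset P$.

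Now choose $j$ with $-e\notin T_j$ and put $I_1=I_*\cup\{j,a\}$. Then (3.6) holds and

$$T(I_1)\subset V+\mathbb R_+e. \tag{3.7}$$

*Step 5: a subsum that is not evenly convex.* Consider the cones $N_i=\{w\in V\mid h_{C_i}(w)=w'x_i\}$. Since $h_{C_i}(w)\ge w'x_i$ on $V$, we have

$$N(I)=\{w\in V\mid h_{C_I}(w)=w'x_I\}.$$

In particular, $N(M)=N(C,\bar x)$. This cone is not $\{0\}$, because $\bar x\notin C$. Take $u\in\operatorname{ri}N(M)$. Lemma 2.1 gives $C(u)\ne\emptyset$, and hence $C_I(u)\neq\emptyset$ for every $I$.

Apply Lemma 2.3 to the cones $N_i$ in the $k$-dimensional space $V$. We get $J\supset I_1$ such that $u\in\operatorname{ri}N(J)$ and

$$|J|\le|I_1|+k-1\le\nu(n,\ell).$$

We claim that there is a point $y\in\operatorname{cl}C_J$ with

$$\pi y=x_J,\qquad N(C_J,y)\subset V. \tag{3.8}$$

In Case A we have $B(J)\subset V$. So $\operatorname{cl}C_J=L+K_J$, and $y=x_J$ works.

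In Case B we have $I_*\subset J\setminus Z$, and hence $T(J\setminus Z)=W$. A vector of $L\cap0^+(\operatorname{cl}C_{J\setminus Z})$ is nonpositive on $B(J\setminus Z)+V=W$. It is therefore orthogonal to $W$, and belongs to the lineality space of $\operatorname{cl}C_{J\setminus Z}$. Proposition 1.2(ii) gives

$$x_{J\setminus Z}\in K_{J\setminus Z}=\pi(\operatorname{cl}C_{J\setminus Z}).$$

For $i\in J\cap Z\subset P$, we have $x_i\in\pi C_i$ by (3.5). Adding preimages, we find $y^0\in\operatorname{cl}C_J$ with $\pi y^0=x_J$. By (3.7), $-e\in0^+(\operatorname{cl}C_J)$, so $y:=y^0-e\in\operatorname{cl}C_J$. Every $w\in N(C_J,y)$ lies in $V+\mathbb R_+e$ and satisfies $w'e=w'(y^0-y)\le0$. Hence $w\in V$, and (3.8) is proved.

By (3.8), $N(C_J,y)=N(J)$. Since $u\in\operatorname{ri}N(J)$ and $C_J(u)\ne\emptyset$, Lemma 2.1 gives $y\in\operatorname{eco}C_J=C_J$. Then $x_J\in D_J\cap F_J=G_J$ by (3.2). But $G_J=\emptyset$, because $J\not\subset P$. This contradiction proves (i). $\square$

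**Corollary 3.1.** *Let $X_1,\dots,X_m\subset\mathbb R^n$ be nonempty, $n\ge2$. If equality holds in (1.2) for every subfamily of at most $\max\{n,2n-3\}$ sets, then it holds for the whole family. If the sets are bounded, subfamilies of at most $n$ sets suffice. Both numbers are best possible.*

**Proof.** Put $C_i=\operatorname{eco}X_i$. By (1.2), $X_I\subset C_I\subset\operatorname{eco}X_I$. So equality holds for $I$ if and only if $C_I$ is evenly convex, and Theorem 3.1 applies. $\square$

In the three examples below, $r=n-2$, and points are written as $(y,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^r$. The vectors $e_1,\dots,e_r$ form the canonical basis of $\mathbb R^r$, and $\mathbf 1$ is their sum.

**Example 3.1** ($\ell=0$). Consider the $n$ bounded evenly convex sets

$$\{(y,t,t\mathbf 1)\mid y^2+t^2\le1\},\qquad\{0\}\times\,]0,1]\times\{0\},\qquad[0,1]\,(0,0,e_j),\quad j=1,\dots,r.$$

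The members of any proper subfamily span independent subspaces. Their sum is thus linearly isomorphic to their product, and is evenly convex.

The point $\bar x=(1,0,\frac12\mathbf 1)$ is in the closure of the full sum $C$, but not in $C$. A vector $(\alpha,\beta,\zeta)\in N(C,\bar x)$ is normal to the closed segments at their midpoints, so $\zeta=0$. It is also normal to the first set at $(1,0,0)$, so $\beta=0$. Hence $N(C,\bar x)=\mathbb R_+(1,0,0)$. The coordinate $y$ attains its supremum on $C$, and Lemma 2.1 gives $\bar x\in\operatorname{eco}C$.

**Example 3.2** ($1\le\ell\le n-2$). Let $\psi(t)=t^2/4+\max\{-t,0\}$. The conjugate of $z\mapsto\sum\psi(z_j)$ is $\Psi(\zeta)=\operatorname{dist}(\zeta,[-1,0]^r)^2$. For $y\ge0$, define

$$f(y,z)=\sup_{\zeta\ne0}\Big\{\zeta'z-\Psi(\zeta)-\frac{y}{\|\zeta\|}\Big\}. \tag{3.9}$$

This function is convex and lower semicontinuous, and

$$\|z\|-1-y\le f(y,z)\le f(0,z)=\sum_j\psi(z_j). \tag{3.10}$$

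Consider the following $1+2\ell+(r-\ell)=n+\ell-1$ closed convex sets:

$$\begin{aligned}
A&=\{(y,s,z)\mid y\ge0,\ s\ge f(y,z)\},\\
H_j^\pm&=\{(0,s,\pm te_j)\mid t>0,\ s\ge1/t\},&&j=1,\dots,\ell,\\
E_j&=[0,1]\,(0,0,e_j),&&j=\ell+1,\dots,r.
\end{aligned}$$

We first check the proper subsums. By (3.9), $0^+A=\mathbb R_+^2\times\{0\}$. If a subfamily contains no pair $\{H_j^+,H_j^-\}$, its recession cones lie in a single orthant. Its sum is then closed, by Proposition 1.2(iii).

Consider now a subfamily containing at least one pair. We have

$$H_j^++H_j^-=\{(0,s,te_j)\mid s>0,\ t\in\mathbb R\}.$$

So the members other than $A$ add up to $Y=\{(0,s,z)\mid s>\theta(z)\}$, where $\theta(z)=\sum\theta_j(z_j)$ and:

- $\theta_j=0$ if both $H_j^+$ and $H_j^-$ are present;
- $\theta_j(t)=1/|t|$ for $\pm t>0$, and $+\infty$ elsewhere, if only $H_j^\pm$ is present;
- $\theta_j$ is the indicator function of $[0,1]$ if $E_j$ is present;
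- $\theta_j$ is the indicator function of $\{0\}$ if no set with index $j$ is present.

Suppose that a proper convex function has an evenly convex domain and a subgradient at every point of that domain. Then its strict epigraph is evenly convex, since each outside point is excluded by a vertical open halfspace or by one defined by a subgradient. This applies to $\theta$, so $Y$ is evenly convex.

Next, $A+Y=\{(y,s,z)\mid y\ge0,\ s>\varphi(y,z)\}$, where

$$\varphi(y,z)=\inf_p\{f(y,z-p)+\theta(p)\}.$$

By (3.10), $\varphi$ is finite on the halfspace $y\ge0$. It is convex, so it has subgradients wherever $y>0$. At a point $(0,z)$ the infimum is attained at some $p$, and there are numbers

$$\zeta_j\in\partial\psi(z_j-p_j)\cap\partial\theta_j(p_j),\qquad j=1,\dots,r.$$

If the subfamily is proper and contains $A$, some $\theta_j$ is of the second or the fourth type. For the second type, $\zeta_j\ne0$ automatically. For the fourth, we can choose $\zeta_j\neq0$, because every subdifferential of $\psi$ contains a nonzero number. Using this $\zeta\ne0$ in (3.9), together with the subgradient inequality for $\theta$, we get

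$$\varphi(y,\tilde z)\ge\varphi(0,z)+\zeta'(\tilde z-z)-y/\|\zeta\|\qquad\text{for all }y\ge0,\ \tilde z\in\mathbb R^r.$$

Thus $\varphi$ has a subgradient at $(0,z)$, and $A+Y$ is evenly convex.

It remains to examine the full sum $C$. Here $\theta$ is the indicator function of $R=\mathbb R^\ell\times[0,1]^{r-\ell}$. By (3.10), $\varphi(y,z)\ge\operatorname{dist}(z,R)-1-y$. Hence the lineality space of $\operatorname{cl}C$ has dimension exactly $\ell$.

The continuous function $g(\eta)=\sum_j(\eta_j-\max\{\eta_j,0\}^2)$ tends to $-\infty$ as $\|\eta\|\to\infty$. So there is $\kappa>0$ with $g(\eta)-\kappa/\|\eta\|\le-1$ for all $\eta\neq0$. Since $\Psi(\zeta)\ge\sum_j\max\{\zeta_j,0\}^2$, substituting $\zeta=\tau\eta$ in (3.9) gives $f(\kappa\tau^3,\tau\mathbf 1)\le-\tau^2$ for $\tau>0$. With $\bar z=\frac12\mathbf 1$, it follows that

$$(\kappa\tau^3,-\tau^2/2,\bar z)\in C,\qquad0<\tau\le\tfrac12. \tag{3.11}$$

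We have $\varphi(0,\cdot)=0$ on $R$, so $\bar x=(0,0,\bar z)\notin C$. Suppose that $\alpha y+\beta s+\zeta'(z-\bar z)<0$ on $C$. The points $(0,s,z)$ with $s>0$ and $z\in R$ force $\zeta=0$ and $\beta<0$. Then (3.11) violates the inequality for small $\tau$. Therefore $\bar x\in(\operatorname{eco}C)\setminus C$.

**Example 3.3** ($\ell=n-1$, $n\ge3$). Take the closed cone

$$Q=\{(y,s,z)\mid y\ge0,\ s\ge0,\ \|z\|^2\le ys\}$$

and the $r$ lines spanned by $(0,0,e_1),\dots,(0,0,e_{r-1})$ and $(0,1,-e_1-\dots-e_{r-1})$. These are $n-1$ sets. The lines add up to $S=\{y=0,\ z_r=0\}$, and $Q\cap\{y=0\}=\mathbb R_+(0,1,0)$.

No proper subfamily of the lines spans $(0,1,0)$, so every proper subsum is closed by Proposition 1.2(iii). The full sum is $\{y>0\}\cup S$. Its closure is a halfspace, and it is not evenly convex by Proposition 1.1(ii).

## 4. Shortest representations

Given a set $C$ of the form (1.1), let $\operatorname{len}C$ be the least number of evenly convex sets whose sum is $C$. These sets need not be related to the original summands. Theorem 3.1 does not bound $\operatorname{len}C$, and the existence of a bound turns out to depend on the dimension.

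**Theorem 4.1.** *Every finite sum $C$ of nonempty evenly convex sets in $\mathbb R^2$ satisfies $\operatorname{len}C\le2$.*

**Proof.** If $\dim C\le1$, then $C$ is evenly convex. The same is true if $K:=\operatorname{cl}C$ contains a line, by Theorem 3.1. So we assume that $K$ is two-dimensional and contains no line. Then $K=\sum K_i$, where $K_i=\operatorname{cl}C_i$.

Call a nonzero normal $u$ of $K$ *good* if $C(u)\ne\emptyset$, and *bad* otherwise. Then $\operatorname{eco}C$ is obtained from $K$ by deleting the faces with bad normals. If $u$ is good, each $C_i(u)$ contains $\operatorname{ri}K_i(u)$ by Proposition 1.1(ii). Consequently,

$$\operatorname{ri}K(u)\subset C. \tag{4.1}$$

Let $X=(\operatorname{eco}C)\setminus C$, which we may assume nonempty, and let $x\in X$. Every nonzero normal $u$ at $x$ is good. By (4.1), $x$ is an endpoint of a possibly unbounded edge $K(u)$, and $x$ is not exposed. So $N(K,x)=\mathbb R_+u$. In particular, $X$ is countable.

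Let $d$ be the direction of this edge, oriented towards $x$. Then $x=\sum x_i$, where $x_i$ is the last point of $K_i(u)$ in the direction $d$. Some $x_i$ is not in $C_i$, so there is $\bar u$ with $\bar u'z<\bar u'x_i$ on $C_i$. Since $C_i(u)\ne\emptyset$, we have $\bar u'd>0$. For $\varepsilon>0$, the functional $u+\varepsilon\bar u$ does not attain its supremum on $C_i$, nor therefore on $C$.

The normals at boundary points just beyond $x$ are close to $u$ and turn towards $d$. So there is a boundary arc $\Gamma_x$, starting at $x$, whose other points have only bad normals. We choose these arcs with small finite total length. Let $J_x$ be the closed first third of $\Gamma_x$. Since $\Gamma_x\cap X=\{x\}$, the first two thirds of $\Gamma_x$ meet no other $J_y$.

Parametrize the boundary of $K$ by arclength as $\gamma$, on a circle if $K$ is bounded and on $\mathbb R$ otherwise. We identify arcs with their parameter intervals. Let $J=\bigcup J_x$, and define

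$$\omega=0\ \text{ on }J,\qquad\omega=\tfrac12+\xi'\dot\gamma\ \text{ off }J.$$

Here $\xi=0$ if $K$ is unbounded. If $K$ is bounded, $\xi$ is the solution of

$$\Big(\int_{J^c}\dot\gamma\dot\gamma'\Big)\xi=\frac12\int_J\dot\gamma,$$

which ensures that $\int\omega\dot\gamma=0$. The matrix $\int\dot\gamma\dot\gamma'$ is positive definite. So $\xi$ exists, and $\|\xi\|\le\frac14$, once $J$ is short enough.

Let $\gamma_1$ and $\gamma_2$ be primitives of $\omega\dot\gamma$ and $(1-\omega)\dot\gamma$ with $\gamma_1+\gamma_2=\gamma$. Their tangents turn monotonically, in the same way as those of $\gamma$. They are closed curves if $K$ is bounded, and have infinite length at both ends otherwise. Hence they bound two-dimensional closed convex sets $P_1$ and $P_2$, and $P_1+P_2=K$.

If $K(u)=\gamma(I_u)$, where $I_u$ is the full parameter interval of that face, then $P_j(u)=\gamma_j(I_u)$ for $j=1,2$. The curve $\gamma_2$ is injective. The curve $\gamma_1$ takes a constant value $p_x$ on $J_x$, and takes that value nowhere else. The point $p_x$ has all the normals that $K$ has along $J_x$, so it is an exposed point of $P_1$. Therefore the sets

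$$A_1=P_1\setminus\{p_x\mid x\in X\},\qquad A_2=P_2\setminus\bigcup_{u\text{ bad}}P_2(u)$$

are evenly convex.

We check that $A_1+A_2=C$. Both sets contain the interior of $K$, and neither meets a face with a bad normal. Let $u$ be good. Then $I_u$ meets $J$ only at parameters of points of $X$. So $\gamma_1$ and $\gamma_2$ identify $P_1(u)$ and $P_2(u)$ with $K(u)$, preserving order.

Under this identification, $A_1$ omits exactly the points of $X$, and $A_2$ omits exactly the points outside $\operatorname{eco}C$. By (4.1), these can only be endpoints of an edge. A sum of intervals contains an endpoint precisely when both terms contain the corresponding endpoints. Thus $(A_1+A_2)\cap K(u)=C\cap K(u)$, as required. $\square$

Example 3.1 with $n=2$ shows that the value $2$ occurs. In three dimensions every positive integer occurs.

**Theorem 4.2.** *For every finite simple graph $G$ with at least one vertex, there is a sum $C$ of bounded semialgebraic evenly convex sets in $\mathbb R^3$ such that $\operatorname{len}C$ is the chromatic number $\chi(G)$.*

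**Proof.** Let $M=\{1,\dots,m\}$ be the vertex set. Write $i\sim j$ for adjacency and $t_+=\max\{t,0\}$. Define the convex functions

$$\varphi_i(t)=c_i+(t-2i)_++(t-2i-1)_++\sum_{j\sim i}\big[(t-2j)_+^2-(t-2j-1)_+^2\big].$$

We choose the constants $c_i$ so that $\varphi_1<\dots<\varphi_m$ on $[1,2m+2]$. The function $\varphi_i$ has kinks only at $2i$ and $2i+1$, and it is affine between them. For $j\neq i$, it is strictly convex on $[2j,2j+1]$ if $j\sim i$, and affine on $[2j-1,2j+2]$ otherwise.

Let $D_i\subset\mathbb R^2$ be the convex hull of the graph of $-\varphi_i^*$, where $\varphi_i^*$ is the conjugate of $\varphi_i$. This set is compact and semialgebraic, and $h_{D_i}(t,1)=\varphi_i(t)$. Its two edges with normals $(2i,1)$ and $(2i+1,1)$ meet at a vertex $p_i$. Identify $\mathbb R^2$ with $\mathbb R^2\times\{0\}$, and put

$$K_i=\operatorname{conv}(D_i\cup\{(0,0,1)\}),\qquad C_i=K_i\setminus\{p_i\},\qquad C=C_M.$$

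We have $h_{K_i}(t,1,w)=\max\{\varphi_i(t),w\}$. The vectors $(t,1,w)$ with

$$2i<t<2i+1,\qquad w<\varphi_i(t) \tag{4.2}$$

expose $p_i$. In particular, $C_i$ is evenly convex.

*The inequality $\operatorname{len}C\le\chi(G)$.* It suffices to show that $C_I$ is evenly convex for every independent set $I$ of vertices, since we can then group the summands by colours.

Let $x\in K_I\setminus C_I$. By Lemma 2.2, $x=x_I$, where $x_j\in\operatorname{ri}F_j$ and the faces $F_j$ decompose the smallest face containing $x$. For some $i\in I$ we have $x_i=p_i$, and so $F_i=\{p_i\}$. Thus $x$ is neither interior to $K_I$ nor relatively interior to its base $D_I$. It therefore has a nonvertical normal. This vector is also normal to $K_i$ at $p_i$, so we can write it as $(t,1,w)$, with $2i\le t\le2i+1$ and $w\le\varphi_i(t)$.

For $j\in I\setminus\{i\}$, the function $\varphi_j$ is affine near $[2i,2i+1]$. Hence, within the strip $2i\le t\le2i+1$, the condition $(t,1,w)\in N(K_j,x_j)$ is one of

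$$w\le\varphi_j(t),\qquad w=\varphi_j(t),\qquad w\ge\varphi_j(t).$$

The graphs of the functions $\varphi_j$, $j\in I$, are disjoint segments over this interval. We can therefore move $(t,w)$ slightly, preserving all these conditions, until (4.2) holds. The resulting normal at $x$ does not attain its supremum on $C_i$, nor therefore on $C_I$. So $x\notin\operatorname{eco}C_I$.

*The inequality $\operatorname{len}C\ge\chi(G)$.* Let $C=Y_1+\dots+Y_q$, with all $Y_k$ evenly convex. These sets are bounded. On the strip $1<t<2m+2$, the finite convex functions $g_k(t,w)=h_{Y_k}(t,1,w)$ add up to $\sum_i\max\{\varphi_i(t),w\}$. We claim that on this strip

$$g_k(t,w)=a_k(t,w)+\sum_i\mu_{ki}\max\{\varphi_i(t),w\},\qquad a_k\text{ affine},\quad\mu_{ki}\ge0. \tag{4.3}$$

The graphs of the $\varphi_i$ divide the strip into regions $\Omega_0,\dots,\Omega_m$, numbered upwards. If a sum of convex functions is affine on a convex set, so is each term. Hence $g_k$ is affine on $\Omega_m$, and has the form $\alpha_i(t)w+\beta_i(t)$ on $\Omega_i$.

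On a small rectangle inside $\Omega_i$, smoothing in $t$ gives a smooth convex function of the same form. Its Hessian has a zero diagonal entry, and therefore zero off-diagonal entries. It follows that $\alpha_i$ is locally constant, and so constant. Convexity in $w$ gives $\mu_{ki}:=\alpha_i-\alpha_{i-1}\ge0$. Continuity across the graph of $\varphi_i$ gives $\beta_{i-1}-\beta_i=\mu_{ki}\varphi_i$. These relations yield (4.3).

Fix $i\in M$ and take $u=(2i,1,w_0)$, with $w_0<\varphi_1(2i)$. For $j\ne i$, the set $C_j(u)$ is a single point. The set $C_i(u)$ is a segment in the direction $d=(1,-2i,0)$, without its last point $p_i$. Therefore $C(u)=\sum_kY_k(u)$ is a nonempty segment without a last point. So there is $k=k(i)$ such that $Y_k(u)$ is a nondegenerate segment whose last endpoint $y$ is not in $Y_k$.

Since this segment is nondegenerate, $g_k(\cdot,w_0)$ has a kink at $2i$. By (4.3),

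$$\mu_{k(i),i}>0. \tag{4.4}$$

Since $Y_k$ is evenly convex, some $\bar u$ satisfies $\bar u'z<\bar u'y$ on $Y_k$. Necessarily $\bar u'd>0$. Both $u$ and $\bar u$ are normal at $y$, so $h_{Y_k}$ is linear on $\operatorname{cone}\{u,\bar u\}$. Normalize the second coordinate of $u+\varepsilon\bar u$ to $1$, for small $\varepsilon\ge0$. We find that $g_k$ is affine on a short segment in $\Omega_0$ which starts at $(2i,w_0)$ and along which $t$ increases. On this segment $\varphi_j(t)$ is strictly convex for every $j\sim i$. By (4.3),

$$\mu_{k(i),j}=0\qquad\text{for all }j\sim i. \tag{4.5}$$

By (4.4) and (4.5), adjacent vertices $i,j$ have $k(i)\ne k(j)$. Thus $i\mapsto k(i)$ is a proper colouring of $G$, and $q\ge\chi(G)$. $\square$

**Corollary 4.1.** *For all $n\ge3$ and $m\ge2$, there is a sum of $m$ bounded evenly convex sets in $\mathbb R^n$ that is not a sum of fewer than $m$ evenly convex sets.*

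**Proof.** Apply Theorem 4.2 to the complete graph on $m$ vertices, and embed $\mathbb R^3$ in $\mathbb R^n$. The summands in any representation lie in translates of $\mathbb R^3$, so the embedding does not change the least number of terms. $\square$

## REFERENCES

[1] I. Bárány, Positive bases, cones, Helly-type theorems, *Mathematica Slovaca* 74 (2024), doi:10.1515/ms-2024-0054.

[2] L. Danzer, B. Grünbaum and V. Klee, Helly's theorem and its relatives. In: *Convexity. Proceedings of Symposia in Pure Mathematics VII*, American Mathematical Society, Providence, RI (1963) 101-180.

[3] M. D. Fajardo, Set-valued evenly convex functions: characterizations and c-conjugacy, arXiv:2501.06079.

[4] M. D. Fajardo, M. A. Goberna, M. M. L. Rodríguez and J. Vicente-Pérez, *Even Convexity and Optimization: Handling Strict Inequalities*, Springer, Cham, 2020.

[5] W. Fenchel, A remark on convex sets and polarity, *Communications du Séminaire Mathématique de l'Université de Lund*, Supplement (1952) 82-89.

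[6] M. A. Goberna, V. Jornet and M. M. L. Rodríguez, On linear systems containing strict inequalities, *Linear Algebra and its Applications* 360 (2003) 151-171.

[7] M. A. Goberna and M. M. L. Rodríguez, Analyzing linear systems containing strict inequalities via evenly convex hulls, *European Journal of Operational Research* 169 (2006) 1079-1095.

[8] B. Grünbaum, The dimension of intersections of convex sets, *Pacific Journal of Mathematics* 12 (1962) 197-202.

[9] M. Katchalski, The dimension of intersections of convex sets, *Israel Journal of Mathematics* 10 (1971) 465-470.

[10] V. Klee, E. Maluta and C. Zanco, Basic properties of evenly convex sets, *Journal of Convex Analysis* 14 (2007) 137-148.

[11] H. W. Kuhn, Solvability and consistency for linear equations and inequalities, *American Mathematical Monthly* 63 (1956) 217-232.

[12] J. R. Reay, Generalizations of a theorem of Carathéodory, *Memoirs of the American Mathematical Society* 54 (1965).

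[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[14] R. Schneider, *Convex Bodies: The Brunn-Minkowski Theory*, second edition, Cambridge University Press, Cambridge, 2014.
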